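# Hardness of Certifying Minima in Submodular CRFs with Higher Order Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

*Ramalingam, Kohli, Alahari and Torr proved that, unless P = NP, no polynomial time transformation from order four or more to order two preserves both submodularity and non-submodularity. The second requirement amounts to a test for submodularity, which inference does not need. We replace it by the requirement that the minimum of every input be preserved. Unless P = NP, there is still no such transformation, either for finite-valued energies of order five or for energies of order four with pairwise hard constraints. In fact, no efficiently computable lower bound that is valid on one of these classes can approximate the minima of its submodular members to within a constant multiple of their range. We also prove unconditional results for finite-valued energies in $n$ variables. A linear relaxation with a fixed feasible region that is exact on all submodular energies of order four has size $2^{n^{\Omega(1)}}$. At order five, a semidefinite relaxation of this kind has superpolynomial size. For finite-valued energies of order four, general transformations and semidefinite relaxations remain open.*

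## 1. Introduction

Finding the most probable labelling of a Markov or conditional random field (MRF or CRF) means minimizing an energy function. Graph cuts and convex relaxations are attractive for this task because they also supply a lower bound on the energy. When a labelling attains the bound, it is known to be optimal.

Submodular energies can be minimized in polynomial time [27]. For boolean energies of order at most three, one st-mincut computation suffices [4, 15, 19]. At higher orders the general algorithms still apply, but their certificates of optimality presuppose that the input is submodular. Recognizing submodularity is co-NP-complete at order four [12]. This paper asks whether the minimum can be certified without solving the recognition problem. In the terminology of Raghavan and Spinrad [23], we ask for a robust algorithm.

Ramalingam *et al.* [24] studied transformations of higher order energies to second order boolean ones. They call a transformation *preserving* if its output is submodular exactly when its input is. Their Theorem 1 deduces from [12] that no preserving transformation for order four or more runs in polynomial time, unless P = NP. Živný, Cohen and Jeavons [31] then found submodular functions of four variables that no graph represents, with any number of auxiliary nodes. Iwamasa [17] extended the study to encodings that give each variable several nodes. More recently, Deza and Hall [9] introduced sum-of-squares certificates of submodularity, and Xu and Liberti [29] built relaxations from st-mincut certificates.

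The negative results above leave several routes open. A transformation could retain the minimum and discard the other values of the energy. It could encode many variables jointly, or send some non-submodular inputs to submodular outputs. A linear or semidefinite program could also replace the graph cut.

**A product construction:** We turn a multilinear form of degree $d$ into an energy of order $d+2$. Every second derivative of the higher order part contains an untouched copy of the form. If the form is uniformly small, a small pairwise term therefore makes the energy submodular and non-negative. If the form is large at one point, the energy is far below zero at a corresponding labelling. A good lower bound must separate these two cases.

Our results, which hold for every number of labels $l\ge2$, are the following.

- Unless P = NP, no polynomial time transformation to order two preserves the minimum of every input and sends submodular inputs to submodular outputs. This holds for finite-valued energies of order five, and for order four with pairwise hard constraints. It extends to all efficiently computable lower bounds, even approximate ones (Theorem 1).
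- Unconditionally, a linear relaxation with a fixed feasible region needs size $2^{n^{\Omega(1)}}$ to be exact on finite-valued submodular energies of order four. At order five, such a semidefinite relaxation needs superpolynomial size (Theorem 2).
- Unconditionally, a graph construction that handles all these fourth order energies with one fixed encoding of labellings as cuts needs $2^{n^{\Omega(1)}}$ nodes (Corollary 1).

For every order $k\ge5$, Theorem 1 implies the theorem of [24]. At order four it uses hard constraints, and our result for finite-valued energies is the bound on linear relaxations.

**Overview of the paper:** §2 fixes notation and states the results we quote. §3 defines the transformations and relaxations under study. The product construction is given in §4, and the hardness theorem in §5. §6 applies the construction to convex relaxations, and §7 discusses what remains open.

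## 2. Notation and Preliminaries

Let $\mathbb B=\{0,1\}$ and $[k]=\{1,\dots,k\}$. We write $\mathcal F^k$ for the multilinear polynomials of degree at most $k$ in boolean variables, with rational coefficients. The class $\mathcal M^k$ consists of sums of rational tables, each on at most $k$ variables with ordered labels $1,\dots,l$.

A *hard constraint* is a term $\infty\cdot x_\alpha(1-x_\beta)$, which enforces $x_\alpha\le x_\beta$. These are the infinite edges used in the encodings of [24]. The class $\mathcal F^{k,\infty}$ consists of functions in $\mathcal F^k$ together with hard constraints. A labelling is *feasible* if it satisfies the constraints. Minima and maxima are always taken over feasible labellings.

After merging variables that are forced to be equal, the constraints define a partial order on the set $Q$ of variables. The feasible labellings are then the monotone maps $Q\to\mathbb B$.

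### 2.1. Submodular functions

An energy $f$ is *submodular* if

$$f(x\wedge y)+f(x\vee y)\le f(x)+f(y) \tag{1}$$

for all feasible $x,y$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. This is a condition on the whole energy, whose individual terms need not be submodular. A subscript $s$ denotes the submodular members of a class.

A function in $\mathcal F^2$ is submodular exactly when its quadratic coefficients are non-positive. It can then be minimized by an st-mincut [15, 19].

Let $\Delta_{\alpha\beta}f$ be the mixed derivative of the polynomial $f$ in $x_\alpha$ and $x_\beta$. A *feasible square* is a set of four feasible labellings that differ only in two variables $x_\alpha,x_\beta$. We use the following standard criterion.

**Lemma 1** *A function $f\in\mathcal F^{k,\infty}$ is submodular if and only if $\Delta_{\alpha\beta}f\le0$ on every feasible square.*

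**Proof** On a square, the condition is (1). Conversely, let $x,y$ be feasible. We can go from $x\wedge y$ to $x$ through feasible labellings by raising one variable at a time, taking larger elements of $Q$ first. Do the same for $y$. The two chains raise disjoint sets of variables, so the joins of their members form a grid of feasible squares. Summing the inequalities of these squares gives (1). ∎

### 2.2. Hard constraint satisfaction problems

An instance of 3XOR is a list of equations $z_iz_jz_h=\pm1$, each on three distinct variables, where $z\in\{\pm1\}^m$. An instance of MAX-CUT is a list of equations $z_iz_j=-1$ with $i\ne j$. In both cases $I(z)$ is the fraction of equations satisfied by $z$.

**Fact 1** (Håstad [16]) *For every $0<\varepsilon<1/4$, it is NP-hard to distinguish 3XOR instances with $\max I\ge1-\varepsilon$ from those with $\max I\le\frac12+\varepsilon$.*

A *unique game* is a bipartite multigraph with a permutation $\pi_e$ of $[R]$ on each edge $e=(u,v)$. A labelling $L$ of the vertices satisfies $e$ if $\pi_e(L(u))=L(v)$. The *value* of the game is the largest fraction of edges satisfied by one labelling. The next fact follows from the 2-to-2 Games Theorem [10, 18]; see [3] for this formulation.

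**Fact 2** *For every $0<\varepsilon<1/3$ there is an $R$ for which it is NP-hard to distinguish unique games of value at least $1/3$ from those of value at most $\varepsilon$.*

In both reductions, satisfiable formulas give the instances of high value.

### 2.3. Factorization ranks

A non-negative matrix $M$ has *non-negative rank* at most $N$ if $M_{ij}=\langle a_i,b_j\rangle$ for non-negative vectors of length $N$. It has *psd rank* at most $N$ if the same holds with positive semidefinite $N\times N$ matrices. Both ranks are subadditive, and the psd rank is at most the non-negative rank.

Let $\mathcal J_t$ be the cone of sums of non-negative functions on $\{\pm1\}^m$, each depending on at most $t$ coordinates. It is generated by at most $(2m)^t$ indicators of subcubes. Hence a matrix with all rows in $\mathcal J_t$ has both ranks at most $(2m)^t$.

Fix $0<\varepsilon<1/4$. For either MAX-CUT or 3XOR, let $M_{m,\varepsilon}$ be the matrix with entries $1-\varepsilon-I(z)$. Its rows are the instances on $m$ variables with $\max I\le\frac12+\varepsilon$, and its columns are the assignments $z$.

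**Fact 3** (Kothari, Meka and Raghavendra [20], using [8]) *For MAX-CUT there is a $\gamma=\gamma(\varepsilon)>0$ such that $M_{m,\varepsilon}$ has non-negative rank at least $2^{m^\gamma}$ for all large $m$.*

**Fact 4** (Lee, Raghavendra and Steurer [21], using [14, 26]) *For 3XOR, the matrix $M_{m,\varepsilon}$ has psd rank $m^{\omega(1)}$.*

In the numbering of the arXiv versions, Fact 3 is the factorization form [7] of Theorem 1.2 of [20], applied to the integrality gap of [8]. Fact 4 follows from Theorem 1.6 and Proposition 1.13 of [21].

## 3. Problem Statement

Let $\mathcal C$ be a class of energies. We call a map $T:\mathcal C\to\mathcal F^2$ an *exact transformation* if it satisfies two conditions.

- For every $f\in\mathcal C$, we have $\min T(f)=\min f$.
- If $f$ is submodular, then $T(f)\in\mathcal F^2_s$.

The first condition is equation (8) in the problem statement of [24]. We require no correspondence between the labellings of $f$ and those of $T(f)$. The image of a non-submodular function is allowed to be submodular.

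For the classes of §2, a polynomial time test for submodularity gives a polynomial time exact transformation. On a submodular input, output the constant $\min f$, computed by [27]. On any other input, output Rosenberg's second order reduction [25], with large finite penalties in place of hard constraints. Multi-label inputs are first encoded as in §5. A preserving transformation supplies such a test, so excluding exact transformations on a class also excludes preserving ones.

More generally, a *lower bound* on $\mathcal C$ assigns to each $f\in\mathcal C$ a value $\operatorname{lb}(f)\le\min f$, possibly $-\infty$. It has *error* $C$ if

$$\operatorname{lb}(f)\ge\min f-C\,(\max f-\min f)\qquad\text{for all submodular } f\in\mathcal C. \tag{2}$$

An exact transformation gives a lower bound with error $0$: run a graph cut if $T(f)$ is submodular, and return $-\infty$ otherwise. Validity on all of $\mathcal C$ is essential in these definitions. If the input is promised to be submodular, [27] already computes its minimum.

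Our second model involves only submodular inputs and does not restrict running time. Following [7, 21], a *relaxation* for $\mathcal F^k_s$ on $n$ variables consists of:

- a convex region $\mathcal P$ and a point $v_x\in\mathcal P$ for each $x\in\mathbb B^n$, all independent of the energy;
- for each $f\in\mathcal F^k_s$ on these variables, an affine function $\ell_f$ with $\ell_f(v_x)=f(x)$ for all $x$.

Its bound is $\operatorname{lb}(f)=\inf_{\mathcal P}\ell_f$, and its error is defined by (2). It is *exact* if it has error $0$. It is *linear of size $N$* if $\mathcal P$ is given by $N$ linear inequalities. It is *semidefinite of size $N$* if $\mathcal P$ is given by an $N\times N$ linear matrix inequality. Linear equations are not counted, and $\ell_f$ may depend on $f$ in any way.

We consider two questions.

1. For which orders is there a polynomial time lower bound with constant error?
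2. How large must a relaxation with constant error be?

We prove the negative answers for boolean variables. They carry over to $l\ge2$ labels by setting $x_i=1$ exactly when $y_i\ge2$. This substitution preserves the order, the set of values and submodularity.

## 4. Boolean encoding for multilinear forms

Fix $d\in\{2,3\}$, and put $k=d+2$ and $r=\binom k2$. Let $\Pi$ be a finite partially ordered set. Let $B:\Pi^d\to\mathbb Q$ satisfy $\|B\|_1\le1$, where $\|B\|_1$ is the sum of the absolute values of the entries. We also regard $B$ as a $d$-linear form on $\mathbb R^\Pi$, and define

$$\|B\|_\Pi=\max\big\{|B(u^1,\dots,u^d)| : u^1,\dots,u^d:\Pi\to\mathbb B\text{ monotone}\big\}.$$

**The variables:** Consider arrays $\omega=(\omega_{D,j})$ with entries in $\Pi$. There is one row for each of the $r$ subsets $D\subset[k]$ of size $d$, and row $D$ has an entry in each column $j\in D$. Row $D$, read in increasing order of $j$, is denoted by $\omega_D\in\Pi^d$.

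Column $j$ is denoted by $\omega^j$. It lies in $Q_j=\Pi^{\{D\,:\,j\in D\}}$, which we order coordinatewise. The energy has one boolean variable for each element of the disjoint union $Q=Q_1\sqcup\dots\sqcup Q_k$, so

$$|Q|=k\,|\Pi|^{\binom{k-1}2}.$$

Hard constraints require the labelling to be monotone on each $Q_j$. If $\Pi$ is an antichain, there are no constraints.

**The energy:** The higher order part is

$$P(x)=\sum_\omega\ \prod_D B(\omega_D)\prod_{j=1}^k x_{\omega^j}. \tag{3}$$

For $i<j$, let $D_{ij}=[k]\setminus\{i,j\}$, and let $\eta$ range over arrays with row $D_{ij}$ deleted. This deletion removes nothing from columns $i$ and $j$. For $\alpha\in Q_i$ and $\beta\in Q_j$, put

$$w_{\alpha\beta}=\sum_{\eta\,:\,\eta^i=\alpha,\ \eta^j=\beta}\ \prod_{D\ne D_{ij}}|B(\eta_D)|.$$

For each pair $i<j$, these weights sum to $\|B\|_1^{r-1}\le1$. Given a rational $\delta>0$, define

$$G(x)=\sum_{i<j}\ \sum_{\alpha\in Q_i,\,\beta\in Q_j}w_{\alpha\beta}\,(x_\alpha+x_\beta-x_\alpha x_\beta),\qquad f_B=\delta G-P. \tag{4}$$

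Then $0\le G\le r$. The energy $f_B\in\mathcal F^{k,\infty}$ can be computed from $\Pi$, $B$ and $\delta$ in polynomial time.

Finally, we encode a monotone map $u:\Pi\to\mathbb B$ by the labelling $X(u)$ given by $X(u)_\alpha=\prod_{D\ni j}u(\alpha_D)$ for $\alpha\in Q_j$. This labelling is feasible and does not depend on $B$.

**Lemma 2** *(a) If $\|B\|_\Pi\le\delta$, then $f_B$ is submodular, $f_B(\mathbf 0)=0$, and $0\le f_B\le(r+1)\delta$ on feasible labellings.*

*(b) For every $B$ and every monotone $u$,*

$$f_B(X(u))=\delta\,G(X(u))-B(u,\dots,u)^r.$$

**Proof** (a) Each monomial of $f_B$ has at most one variable from each $Q_j$. Mixed derivatives within one $Q_j$ therefore vanish. For $\alpha\in Q_i$ and $\beta\in Q_j$ with $i<j$, we have

$$\Delta_{\alpha\beta}P(x)=\sum_{\eta\,:\,\eta^i=\alpha,\ \eta^j=\beta}\ \prod_{D\ne D_{ij}}B(\eta_D)\ \Bigg[\sum_{\omega_{D_{ij}}\in\Pi^d}B(\omega_{D_{ij}})\prod_{h\in D_{ij}}x_{\omega^h}\Bigg],$$

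where $\omega$ is $\eta$ with the missing row restored.

Fix $\eta$ and a feasible $x$. For $h\in D_{ij}$, exactly one entry of column $h$ remains free, and $x_{\omega^h}$ is a monotone function of that entry. The bracket is thus a value of $B$ on $d$ monotone maps. It follows that

$$|\Delta_{\alpha\beta}P(x)|\le\delta\,w_{\alpha\beta}. \tag{5}$$

Since $\Delta_{\alpha\beta}G=-w_{\alpha\beta}$, Lemma 1 shows that $f_B$ is submodular.

Every monomial of $P$ has exactly one variable from $Q_1$ and one from $Q_2$. Hence

$$P(x)=\sum_{\alpha\in Q_1,\,\beta\in Q_2}x_\alpha x_\beta\,\Delta_{\alpha\beta}P(x).$$

Using (5) and $x_\alpha x_\beta\le x_\alpha+x_\beta-x_\alpha x_\beta$, we get $|P(x)|\le\delta\min\{1,G(x)\}$. This gives $0\le f_B\le(r+1)\delta$. There is no constant term, so $f_B(\mathbf 0)=0$.

(b) At $x=X(u)$, the monomial in (3) equals $\prod_D\prod_{j\in D}u(\omega_{D,j})$. The sum then factors over the $r$ rows, and each factor is $B(u,\dots,u)$. ∎

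**Forms in sign variables:** For $b:[m]^d\to\mathbb Q$, let $\|b\|$ be the maximum of $|b(v^1,\dots,v^d)|$ over $v^1,\dots,v^d\in[-1,1]^m$. We abbreviate $b(z,\dots,z)$ to $b(z)$, and put $\kappa=2^{dr}(r+1)$.

**Lemma 3** *Let $n_m=k(2m)^{\binom{k-1}2}$. There is a map $Y:\{\pm1\}^m\to\mathbb B^{n_m}$ with the following property. From $b$ with $\|b\|_1\le1$ and a rational $\delta>0$, one can compute in polynomial time a finite-valued energy $E_b\in\mathcal F^k$ on $n_m$ variables such that:*

*(a) if $\|b\|\le\delta$, then $E_b$ is submodular, $E_b(\mathbf 0)=0$ and $0\le E_b\le\kappa\delta$;*

*(b) $E_b(Y(z))=\kappa\delta-b(z)^r-H_b(z)$ for some $H_b\in\mathcal J_{dr}$.*

**Proof** Let $\Pi=[m]\times\{\pm1\}$ be an antichain, and set

$$B\big((i_1,\sigma_1),\dots,(i_d,\sigma_d)\big)=2^{-d}\sigma_1\cdots\sigma_d\;b(i_1,\dots,i_d).$$

Then $\|B\|_1=\|b\|_1$. Also $B(u^1,\dots,u^d)=2^{-d}b(v^1,\dots,v^d)$, where $v^t_i=u^t(i,1)-u^t(i,-1)$. In particular $\|B\|_\Pi\le\|b\|$. With $E_b=2^{dr}f_B$, part (a) follows from Lemma 2(a).

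Let $Y(z)=X(u)$, where $u(i,\sigma)=(1+\sigma z_i)/2$. Lemma 2(b) gives the identity in (b), with

$$H_b(z)=2^{dr}\delta\,\big(r+1-G(Y(z))\big).$$

The weights in $G$ sum to at most $r$. Thus $r+1-G$ is a positive constant plus the terms $w_{\alpha\beta}(1-x_\alpha)(1-x_\beta)$. At $x=Y(z)$, each term depends on at most $2\binom{k-1}2\le dr$ coordinates of $z$. ∎

## 5. Exact Transformations

We treat the orders in turn. The positive results for order three follow from known methods, and we include them to locate the threshold.

**The classes $\mathcal F^{3,\infty}$ and $\mathcal M^3$:** Let $f\in\mathcal F^{3,\infty}$. Feasible squares exist only for incomparable $\alpha,\beta\in Q$. Their lowest corners are the feasible $x$ with $x_\alpha=x_\beta=0$ in which every variable strictly above $\alpha$ or $\beta$ equals $1$. The derivative $\Delta_{\alpha\beta}f$ is affine, so one st-mincut finds its maximum over these labellings. By Lemma 1, submodularity can be tested in polynomial time. By §3, a polynomial time exact transformation exists.

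The same holds for $\mathcal M^3$. The battleship encoding, described in [24], uses the indicators of the events $y_i\le a$ as variables. It maps $\mathcal M^3$ into $\mathcal F^{3,\infty}$ and preserves both submodularity and its failure.

**The class $\mathcal F^{4,\infty}$:** Here $d=2$ and $r=6$. In view of Lemma 2, we need bilinear forms for which the small case is much smaller than the sixth power of the large case.

Our forms use long codes [2] with a noise test, as in [16]. Monotone long codes with varying bias were used by Dinur and Safra [11]. Our decoding is a weighted version of decoding by Shapley values [5]. The isolation of the linear part by a signed combination of noise operators is a device from Pisier's work on K-convexity [22].

**Lemma 4** *There is an absolute constant $c>0$ such that the following holds for every fixed rational $0<\rho\le1/6$. Given $\Pi$ and a bilinear $B$ with $\|B\|_1\le1$, it is NP-hard to distinguish the cases*

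*(i) $\|B\|_\Pi\le(7\rho)^7$;*

*(ii) $B(g,g)\ge c\rho$ for some monotone $g:\Pi\to\mathbb B$.*

*More precisely, a polynomial time reduction maps unsatisfiable formulas to (i) and satisfiable formulas to (ii). The cases are disjoint for small $\rho$.*

**Proof** Take a unique game from Fact 2 with $\varepsilon=\rho^6$. Let $\Pi$ consist of the pairs $(u,S)$, where $u$ is a vertex on either side and $S\subseteq[R]$. Pairs with the same vertex are ordered by inclusion, and other pairs are incomparable.

For $g:\Pi\to\mathbb B$, write $g_u(S)=g(u,S)$. Let $S_i$ be the indicator of $i\in S$, and let $\mu_p(S)=p^{|S|}(1-p)^{R-|S|}$.

*A family of distributions.* For $\theta\in[0,1]$, define a distribution $K_\theta$ on $\Pi^2$ as follows. Choose a uniform edge $e=(u,v)$ and independent uniform numbers $p,q\in[0,1]$. Then choose $((u,S),(v,T))$ with probability

$$\mu_p(S)\,\mu_q(T)\prod_{i=1}^R\Big(1+\theta\,(S_i-p)(T_{\pi_e(i)}-q)\Big). \tag{6}$$

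Every factor is non-negative. Under $\mu_p\times\mu_q$, the factors in the product are independent with mean one, so (6) is a distribution. For rational $\theta$, the entries of $K_\theta$ are integrals of rational polynomials. As $R$ is constant, they can be computed exactly in polynomial time.

For $\phi:2^{[R]}\to\mathbb B$ and $J\subseteq[R]$, put

$$a_p(\phi,J)=\mathbb E_{S\sim\mu_p}\Big[\phi(S)\prod_{i\in J}(S_i-p)\Big].$$

Expanding (6) gives $K_\theta(g,h)=\sum_{t\ge0}\theta^tW_t(g,h)$, where

$$W_t(g,h)=\mathbb E_{e,p,q}\sum_{|J|=t}a_p(g_u,J)\,a_q(h_v,\pi_e(J)).$$

The functions $\prod_{i\in J}(S_i-p)$ are orthogonal under $\mu_p$ and have norm at most one. Bessel's inequality gives $\sum_Ja_p(\phi,J)^2\le1$. By Cauchy–Schwarz,

$$\sum_t|W_t(g,h)|\le1. \tag{7}$$

*The linear part.* Put $\psi_i(\phi)=\int_0^1a_p(\phi,\{i\})\,dp$. Since $p$ and $q$ are independent,

$$W_1(g,h)=\mathbb E_e\sum_i\psi_i(g_u)\,\psi_{\pi_e(i)}(h_v).$$

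If $\phi$ is monotone, then

$$a_p(\phi,\{i\})=p(1-p)\,\mathbb E_{\mu_p}\big[\phi(S\cup\{i\})-\phi(S\setminus\{i\})\big]\ge0.$$

By the chain rule, the expectations on the right sum to $\frac{d}{dp}\mathbb E_{\mu_p}\phi$; this is the Margulis–Russo formula. Hence $\psi_i(\phi)\ge0$ and $\sum_i\psi_i(\phi)\le\phi([R])-\phi(\emptyset)\le1$.

Now let $g,h$ be monotone. Label the vertices independently at random. Give label $i$ to a left vertex $u$ with probability at least $\psi_i(g_u)$, and to a right vertex $v$ with probability at least $\psi_i(h_v)$. The expected fraction of satisfied edges is at least $W_1(g,h)$. Therefore

$$0\le W_1(g,h)\le\text{value of the game}. \tag{8}$$

*The form.* Let $\lambda_0,\dots,\lambda_6$ be the rational solution of the Vandermonde system

$$\sum_{j=0}^6\lambda_j\,j^t=\begin{cases}1&t=1,\\0&t\in\{0,2,3,4,5,6\},\end{cases}$$

with $0^0=1$. Let $\Lambda=\sum_j|\lambda_j|$. The equation for $t=1$ shows that $\Lambda\ge1/6$. Define

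$$B=\Lambda^{-1}\sum_{j=0}^6\lambda_jK_{j\rho}.$$

Then $\|B\|_1\le1$, and

$$B(g,h)=\frac\rho\Lambda\,W_1(g,h)+\sum_{t\ge7}\xi_t\,W_t(g,h),\qquad|\xi_t|\le(6\rho)^7. \tag{9}$$

If the game has value at most $\rho^6$, then (7), (8) and (9) give $\|B\|_\Pi\le6\rho^7+(6\rho)^7\le(7\rho)^7$. This is case (i).

Suppose instead that a labelling $L$ satisfies at least a third of the edges. Take the monotone map $g(u,S)=S_{L(u)}$. Then $a_p(g_u,J)=0$ unless $J\subseteq\{L(u)\}$, and $\psi_{L(u)}(g_u)=\int_0^1p(1-p)\,dp=1/6$. Thus $W_t(g,g)=0$ for $t\ge2$, and $W_1(g,g)\ge1/108$. Case (ii) holds with $c=1/(108\Lambda)$. ∎

**The class $\mathcal F^5$:** Here $d=3$ and $r=10$, and no hard constraints are needed.

**Lemma 5** *From a 3XOR instance one can compute in polynomial time a trilinear form $b$ with $\|b\|_1\le1$ and $b(z)=2I(z)-1$. If $\max I\le\frac12+\varepsilon$, then $\|b\|\le9\varepsilon$.*

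**Proof** For an equation $z_iz_jz_h=\sigma$, put $\sigma/6$ on each ordering of $(i,j,h)$. Let $b$ be the average over all equations. This gives the first claim.

The polynomial $b(z)$ is odd and multilinear. If $\max I\le\frac12+\varepsilon$, it follows that $|b(z)|\le2\varepsilon$ throughout $[-1,1]^m$. Since $b$ is symmetric, we have the polarization identity

$$b(v^1,v^2,v^3)=\frac1{48}\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\;b(\sigma_1v^1+\sigma_2v^2+\sigma_3v^3).$$

By homogeneity, each of the eight terms has absolute value at most $27\cdot2\varepsilon$. Hence $\|b\|\le9\varepsilon$. ∎

We can now prove the main theorem.

**Theorem 1** *Let $\mathcal C$ be $\mathcal F^{k,\infty}$ with $k\ge4$, or $\mathcal F^k$ with $k\ge5$. For every constant $C\ge0$, it is NP-hard to distinguish the following cases for $f\in\mathcal C$:*

*(A) $f$ is submodular, $f(\mathbf 0)=0$, and $0\le f\le1$ on all feasible labellings;*

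*(B) $\min f<-C$.*

*Consequently, unless P = NP, the class $\mathcal C$ has no polynomial time exact transformation and no polynomial time lower bound with constant error.*

**Proof** It suffices to treat $\mathcal F^{4,\infty}$ and $\mathcal F^5$.

For $\mathcal F^{4,\infty}$, take $B$ from Lemma 4. Put $\delta=(7\rho)^7$ and $f=f_B/(7\delta)$. In case (i), Lemma 2(a) gives (A). In case (ii), Lemma 2(b) gives

$$\min f\le\frac{6\delta-(c\rho)^6}{7\delta}=\frac67-\frac{c^6}{7^8\rho}.$$

This is less than $-C$ when the constant $\rho$ is small enough.

For $\mathcal F^5$, take an instance from Fact 1 and its form $b$ from Lemma 5. Put $\delta=9\varepsilon$ and $f=E_b/(\kappa\delta)$. If $\max I\le\frac12+\varepsilon$, Lemma 3(a) gives (A). If $I(z)\ge1-\varepsilon$, then $b(z)\ge1/2$, and Lemma 3(b) gives

$$\min f\le1-\frac{2^{-10}}{9\kappa\varepsilon}.$$

This is less than $-C$ when the rational constant $\varepsilon$ is small enough.

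A lower bound with error $C$ is at least $-C$ in case (A) and less than $-C$ in case (B), so it separates the two. By §3, an exact transformation gives such a bound. ∎

Both reductions send unsatisfiable formulas to case (A). Hence, unless NP = co-NP, no efficiently checkable proof system that is sound on $\mathcal C$ has polynomial length proofs of $f\ge0$ for all non-negative submodular $f\in\mathcal C$.

## 6. Application: Convex Relaxations

We now combine the construction of §4 with Facts 3 and 4. All energies in this section are finite-valued, and no complexity assumption is made. The word *rank* means non-negative rank for linear relaxations and psd rank for semidefinite ones.

**Lemma 6** *Let $d\in\{2,3\}$, let $C\ge0$ be an integer, and put $\delta=1/(2(C+1)\kappa)$. Suppose that $\mathcal F^{d+2}_s$ on $n\ge n_m$ variables has a relaxation of size $N$ and error $C$. Consider the matrix with entries*

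$$1-\frac1{2r}-b(z),$$

*indexed by the $d$-linear forms with $\|b\|_1\le1$ and $\|b\|\le\delta$, and by $z\in\{\pm1\}^m$. Its rank is at most $N+1+(2m)^{dr}$.*

**Proof** We begin with the usual factorization argument [13, 30]. If $f$ satisfies (A), then $\ell_f+C\ge0$ on $\mathcal P$. In the linear case, Farkas' lemma writes this function on $\mathcal P$ as a non-negative combination of the $N$ slacks and the constant $1$.

In the semidefinite case, pass to the affine hull of $\mathcal P$ and restrict the defining matrix to its range at a relative interior point. The resulting inequality $Z(v)\succeq0$ is strictly feasible. Duality then gives $\ell_f(v)+C=\langle U_f,Z(v)\rangle+c_f$ on $\mathcal P$, with $U_f\succeq0$ and $c_f\ge0$.

In both cases, evaluation at $v_x$ shows that the matrix $f(x)+C$ has rank at most $N+1$. Apply this to $f=E_b/(\kappa\delta)$ and $x=Y(z)$, with the unused variables set to zero. The matrix $E_b(Y(z))+C\kappa\delta$ has rank at most $N+1$. By Lemma 3(b) and the choice of $\delta$,

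$$r\Big(1-\frac1{2r}-b(z)\Big)=\big[E_b(Y(z))+C\kappa\delta\big]+H_b(z)+\big[b(z)^r-1+r(1-b(z))\big]. \tag{10}$$

It remains to show that the last bracket lies in $\mathcal J_{dr}$. Since $\|b\|_1\le1$, we can write $b(z)=\mathbb E\,\chi(z)$, where the random function $\chi$ is either zero or a signed monomial in at most $d$ variables. For independent copies $\chi_1,\dots,\chi_r$, the bracket equals

$$\mathbb E\Big[\prod_{t=1}^r\chi_t(z)-1+\sum_{t=1}^r\big(1-\chi_t(z)\big)\Big].$$

The expression inside depends on at most $dr$ coordinates. It is clearly non-negative if the product is $1$. If the product is $0$ or $-1$, some $\chi_t(z)$ has that same value, and the expression is again non-negative. ∎

For order four we need small bilinear forms. A graph with no large cut satisfies only a one-sided inequality. The next lemma converts it into a bound on $\|b\|$.

**Lemma 7** *Let $t\ge1$ be an integer, and let $I$ be a MAX-CUT instance with $\max I\le\frac12+\varepsilon$. There is a rational bilinear form $b$ with $\|b\|_1\le1$ such that*

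$$\|b\|\le\frac1t+2\cdot4^t\varepsilon\qquad\text{and}\qquad(4t+1)(1-I(z))-(1-b(z))\in\mathcal J_{2t+2}.$$

**Proof** Ignore isolated vertices. Let $A$ be the transition matrix of the random walk on the graph. Let $\langle\cdot,\cdot\rangle$ be the inner product for the distribution proportional to the degrees. Then $A$ is self-adjoint, has spectrum in $[-1,1]$, and maps the cube $[-1,1]^m$ into itself.

On sign vectors, $\langle z,Az\rangle=1-2I(z)$. The graph has no loops, so this polynomial is multilinear. Hence

$$\langle y,Ay\rangle\ge-2\varepsilon\qquad\text{for all }y\in[-1,1]^m. \tag{11}$$

Define $b(u,v)=\frac12\langle u,(A^{2t}-A^{2t+1})v\rangle$. Its array of coefficients is half the difference of two distributions, so $\|b\|_1\le1$. The polynomial $\varphi(\lambda)=\lambda^{2t}(1-\lambda)/2$ is non-negative on $[-1,1]$. Thus $b$ is positive semidefinite, and by Cauchy–Schwarz it suffices to bound $b(v,v)$ for $v$ in the cube.

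Let $\nu$ be the spectral measure of $v$ for $A$. Its total mass is at most one. The vector $y=((\mathrm{Id}-A)/2)^tv$ lies in the cube, so (11) gives

$$-2\cdot4^t\varepsilon\le\int\lambda(1-\lambda)^{2t}\,d\nu\le\frac1{2t+1}-\int_{\lambda<0}|\lambda|\,d\nu.$$

We have $\varphi(\lambda)\le\frac1{2(2t+1)}$ on $[0,1]$ and $\varphi(\lambda)\le|\lambda|$ on $[-1,0]$. Therefore

$$b(v,v)=\int\varphi\,d\nu\le\frac3{2(2t+1)}+2\cdot4^t\varepsilon\le\frac1t+2\cdot4^t\varepsilon.$$

For the second claim, let $i_0,\dots,i_{2t+1}$ be a stationary walk. Then

$$1-b(z)=\Pr[z_{i_0}\ne z_{i_{2t}}]+\Pr[z_{i_0}=z_{i_{2t+1}}].$$

The first event forces an uncut edge among the first $2t$ steps. The second forces one among all $2t+1$ steps. For a fixed walk, add these two counts of uncut edges and subtract the indicators of the two events. The result is a non-negative function of at most $2t+2$ coordinates. Each step traverses a uniform edge, so its average over walks is $(4t+1)(1-I(z))-(1-b(z))$. ∎

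**Theorem 2** *Fix $C\ge0$, and consider relaxations in the sense of §3 on $n$ variables.*

*(a) There is a $\gamma>0$ such that, for all large $n$, every linear relaxation for $\mathcal F^4_s$ with error $C$ has size at least $2^{n^\gamma}$.*

*(b) Every semidefinite relaxation for $\mathcal F^5_s$ with error $C$ has size $n^{\omega(1)}$.*

**Proof** We may assume that $C$ is an integer. Let $N$ be the size of the relaxation, and take $\delta$ from Lemma 6.

(a) Here $r=6$ and $n_m=32m^3$. Put $m=\lfloor(n/32)^{1/3}\rfloor$. Choose an integer $t\ge2/\delta$, and then $\varepsilon>0$ with $2\cdot4^t\varepsilon\le\delta/2$ and $(4t+1)\varepsilon\le1/12$. These constants depend only on $C$.

For each row $I$ of the MAX-CUT matrix $M_{m,\varepsilon}$, Lemma 7 gives a form with $\|b\|\le\delta$. We have

$$(4t+1)(1-\varepsilon-I)=\Big[\frac{11}{12}-b\Big]+\big[(4t+1)(1-I)-(1-b)\big]+\Big[\frac1{12}-(4t+1)\varepsilon\Big].$$

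Lemma 6 bounds the rank of the first bracket, and the other two lie in $\mathcal J_{2t+2}$. The non-negative rank of $M_{m,\varepsilon}$ is therefore at most

$$N+1+(2m)^{12}+(2m)^{2t+2}.$$

The claim follows from Fact 3.

(b) Here $r=10$ and $n_m=320m^6$. Put $m=\lfloor(n/320)^{1/6}\rfloor$ and $\varepsilon=\min\{\delta/9,\,1/40\}$. For each row $I$ of the 3XOR matrix $M_{m,\varepsilon}$, Lemma 5 gives a form with $\|b\|\le\delta$. We have

$$2(1-\varepsilon-I)=\Big[\frac{19}{20}-b\Big]+\Big[\frac1{20}-2\varepsilon\Big].$$

By Lemma 6, the psd rank of $M_{m,\varepsilon}$ is at most $N+2+(2m)^{30}$. The claim follows from Fact 4. ∎

In particular, the Sherali–Adams hierarchy needs $n^{\Omega(1)}$ levels to be exact on $\mathcal F^4_s$. No fixed level of the sum-of-squares hierarchy is exact on $\mathcal F^5_s$.

The order in part (a) cannot be lowered. Every function in $\mathcal F^3_s$ is a sum of submodular terms on at most three variables [4]. The local linear relaxation, of size $O(n^3)$, is exact for such sums [28].

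**Graph cuts with joint encodings:** The authors of [24] also ask how few boolean variables a transformation can use. Theorem 2 gives a bound for all fixed encodings, including those that mix the original variables.

**Corollary 1** *Let $\tau:\mathbb B^n\to\mathbb B^{n'}$ be any map. Suppose that for every $f\in\mathcal F^4_s$ on $n$ variables there is a $g\in\mathcal F^2_s$ on $n'$ variables with $g\circ\tau=f$ and $\min g=\min f$. Then $n'\ge2^{n^{\Omega(1)}}$.*

**Proof** Let $\mathcal P$ be given by $0\le v_i\le1$, $v_{ij}\le v_i$ and $v_{ij}\le v_j$, for indices $i<j$ in $[n']$. Let $v_x$ list the coordinates of $\tau(x)$ and their pairwise products. Let $\ell_f$ be the linearization of $g$.

The quadratic coefficients of $g$ are non-positive, so $\ell_f$ does not increase when we set $v_{ij}=\min\{v_i,v_j\}$. After this change, $\ell_f(v)$ is the average of $g$ over the labellings obtained by thresholding the $v_i$ at a uniform level in $[0,1]$. Thus $\inf_{\mathcal P}\ell_f=\min g=\min f$. This is an exact linear relaxation of size $O(n'^2)$, and Theorem 2(a) applies. ∎

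Encodings of this kind exist with $n'=2^n-1$: treat the whole labelling as one variable with $2^n$ labels and use the battleship construction. Note that $\tau$ fixes all $n'$ variables independently of $f$. The corollary does not cover auxiliary nodes whose states at a given labelling depend on $f$.

## 7. Discussion

**Submodular energies and submodular terms:** When an energy is given as a sum of submodular terms of bounded order, a small linear program certifies its minimum [28]. Theorem 2 shows that submodularity of the sum alone gives no such guarantee from order four onwards. In the submodular energies we construct, the labelling $\mathbf 0$ is always optimal. The difficulty lies entirely in proving this.

**Finite-valued energies of order four:** We have not determined whether $\mathcal F^4$ has a polynomial time exact transformation, or whether $\mathcal F^4_s$ has an exact semidefinite relaxation of polynomial size. The hard constraints in Theorem 1 only join variables within blocks of constant size. However, our proof does not allow them to be replaced by finite penalties, because (5) is established only for feasible labellings.

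There is also an obstacle to using our construction without these constraints. For bilinear $b$, Grothendieck's inequality gives an efficient constant factor approximation of $\|b\|$ [1]. Unless P = NP, the unbounded gap of Lemma 4 therefore has no analogue for bilinear forms in unconstrained sign variables.

## References

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35(4), 2006.

[2] M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.*, 27(3), 1998.

[3] A. Bhangale and S. Khot. UG-hardness to NP-hardness by losing half. *Theory of Computing*, 18(5):1–28, 2022.

[4] A. Billionnet and M. Minoux. Maximizing a supermodular pseudoboolean function: a polynomial algorithm for supermodular cubic functions. *Discrete Appl. Math.*, 12, 1985.

[5] J. Brakensiek, V. Guruswami, and S. Sandeep. Conditional dichotomy of Boolean ordered promise CSPs. In *ICALP*, 2021.

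[6] E. Boros and P. L. Hammer. Pseudo-boolean optimization. *Discrete Appl. Math.*, 123:155–225, 2002. (General background for §2.)

[7] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 63(4), 2016.

[8] M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. In *STOC*, 2009.

[9] A. Deza and G. Hall. Sum of squares submodularity. arXiv:2510.24550, 2025.

[10] I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra. Towards a proof of the 2-to-1 games conjecture? In *STOC*, 2018.

[11] I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Ann. of Math.*, 162(1), 2005.

[12] G. Gallo and B. Simeone. On the supermodular knapsack problem. *Math. Programming*, 45:295–309, 1989.

[13] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38(2), 2013.

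[14] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 259, 2001.

[15] P. L. Hammer. Some network flow problems solved with pseudo-boolean programming. *Operations Research*, 13:388–399, 1965.

[16] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48(4):798–859, 2001.

[17] Y. Iwamasa. On a general framework for network representability in discrete optimization. arXiv:1609.03137, 2016.

[18] S. Khot, D. Minzer, and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. In *FOCS*, 2018.

[19] V. Kolmogorov and R. Zabih. What energy functions can be minimized via graph cuts? *PAMI*, 26(2), 2004.

[20] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *STOC*, 2017. arXiv:1610.02704.

[21] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015. arXiv:1411.6317.

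[22] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[23] V. Raghavan and J. Spinrad. Robust algorithms for restricted domains. *J. Algorithms*, 48(1), 2003.

[24] S. Ramalingam, P. Kohli, K. Alahari, and P. H. S. Torr. Exact inference in multi-label CRFs with higher order cliques. In *CVPR*, 2008.

[25] I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Etudes de Recherche Opérationnelle*, 17:71–74, 1975.

[26] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. In *FOCS*, 2008.

[27] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B*, 80:346–355, 2000.

[28] J. Thapper and S. Živný. The power of linear programming for valued CSPs. In *FOCS*, 2012.

[29] L. Xu and L. Liberti. Relaxations for binary polynomial optimization via signed certificates. arXiv:2405.13447, 2024.

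[30] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43(3), 1991.

[31] S. Živný, D. A. Cohen, and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Appl. Math.*, 157(15), 2009. arXiv:0811.1885.
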